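\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\w}{\pmb w}
\newcommand{\s}{\pmb s}
\newcommand{\z}{\pmb z}
\newcommand{\E}{\mathbb E}

\title{Towards a Simpler Convergence Proof for Search-based Probabilistic Online Learning: A Threshold Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence with a fixed learning rate is usually proved by solving a recursion into a decaying term and a noise floor, sharing the tolerance between the two, and applying the descent lemma. Sun, Ma, Zhang and Ren prove the convergence of their sequence labeling algorithm SAPO in this way. We show that none of these three steps is needed. It is enough to compare the mean squared distance to the optimum with one threshold: above the threshold it shrinks geometrically, and once below, it stays below. The proof uses only the hypotheses, the Cauchy--Schwarz inequality and $1-x\le e^{-x}$. It gives the full theorem, with the same learning rate and number of updates, and it halves the bound on the mean squared distance.
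\end{abstract}

\section{Introduction}

Online learners for sequence labeling often replace an exact gradient by something cheaper. The SAPO algorithm of Sun et al.~\cite{sapo} computes the gradient of a conditional random field (CRF) from the $n$ best taggings only. Their main theorem says that if the resulting bias is small, then an explicit learning rate and an explicit number of updates bring the expected objective within $\epsilon$ of its minimum.

Existing proofs of such results fall into two families. The first follows the objective value \cite{bcn,as}. It needs control of the bias in the direction of the gradient, which the SAPO theorem does not assume. The second follows the mean squared distance to the optimum \cite{nb,nem,hogwild,schmidt,gower,gg}, and includes the proof in \cite{sapo}. For the present theorem, its usual form has three costs:
\begin{itemize}
\item A recursion with a constant term has to be solved, through its steady state or a geometric series.
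\item The solution has two terms. Each is bounded separately, and adding them loses a factor of two.
\item That factor has to be won back by the descent lemma, the quadratic upper bound obtained by integrating a Lipschitz gradient along a segment.
\end{itemize}

We avoid all three by spending half of the curvature on cancelling the bias and the noise at each update. This device is borrowed from the stability theory of perturbed systems \cite{khalil,jw,gk}. Our observation is that it fits the constants of the SAPO theorem exactly, so that the rest of the usual proof can be dropped. This has two benefits:
\begin{itemize}
\item For the proof, we need only one expansion of a square, one comparison with a threshold, and the Cauchy--Schwarz inequality. No lemma is imported.
\item For the statement, the bound on the mean squared distance is halved, and one hypothesis is seen to be redundant.
\end{itemize}

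\section{Proposed method}

We explain the idea and then set it beside the shortest earlier argument that we know. Here $c$ is the modulus of strong convexity of the objective $f$, $q$ is the Lipschitz constant of $\nabla f$, and $\gamma$ is the learning rate. With $\w_k$ the weights after $k$ updates and $\w^*$ the optimum, we write throughout
\[
a_k=\E\|\w_k-\w^*\|^2,\qquad r=\epsilon/q .
\]

\subsection{Threshold-based convergence argument}

In one update, curvature removes at least $2c\gamma a_k$ from $a_k$, while bias and noise together add at most $c\gamma r$. As long as $a_k\ge r$, half of the gain pays for the whole loss, and the other half gives pure geometric decay. When $a_k\le r$, one update is too small to cross $r$. The number of updates in the theorem is exactly the time that $e^{-c\gamma t}a_0$ takes to reach $r$. From then on, the elementary estimate $f(\w)-f(\w^*)\le q\|\w-\w^*\|^2$ is sufficient.

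\subsection{Comparison and discussion}

The proof in \cite{sapo} follows the steady-state scheme of \cite[Section~5]{hogwild}. It can be shortened by subtracting a constant from both sides of the recursion, as in \cite[Section~4.2]{bcn}, and this shortened version is the fair point of comparison. One derives and unrolls $a_{k+1}-r\le(1-c\gamma)(a_k-r)$ to obtain
\[
a_t\le r+e^{-c\gamma t}a_0\le 2r .
\]
The elementary estimate would now give only $2\epsilon$. To finish, one must also prove or quote the descent lemma in the form
\begin{equation}\label{descent}
f(\w)-f(\w^*)\le \tfrac q2\|\w-\w^*\|^2 .
\end{equation}
Another version keeps the factor $1-2c\gamma$ \cite{nem,schmidt}. It still has a steady state, and it can be unrolled only when $c\gamma\le\frac12$, whereas the theorem allows all $c\gamma<1$.

We share with these proofs the opening expansion of the square. After that, a comparison of $a_k$ with $r$ leaves a pure contraction, with no sum of two errors and no need for \eqref{descent}. It covers the whole range $0<c\gamma<1$. Relative to \cite{sapo}, most of the calculation disappears. Relative to the shortened version, which is already brief, the saving lies in the ingredients more than in the number of lines.

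\section{Theoretical analysis}

This section recalls the setting of \cite{sapo} and states the theorem.

\subsection{Objective function and update term}

Let $S$ be a finite training set and $f:\mathbb R^d\to\mathbb R$ a differentiable objective with minimizer $\w^*$, so that $\nabla f(\w^*)=0$. From a fixed $\w_0$, training draws independent uniform samples $\z_0,\z_1,\dots$ from $S$ and sets
\begin{equation}\label{update}
\w_{k+1}=\w_k-\gamma\,\s_{\z_k}(\w_k).
\end{equation}
The mean update term is $\s(\w)=\E_{\z}[\s_{\z}(\w)]$. All expectations in this paper are finite sums.

In SAPO, $f$ is the negative CRF log-likelihood plus a regularizer $\lambda R$. For a sample $\z=(\pmb x,\pmb y^*)$,
\[
\s_{\z}(\w)=\sum_{j=1}^nP_j\,\pmb F(\pmb x,\pmb y_j)-\pmb F(\pmb x,\pmb y^*)+\frac{\lambda}{|S|}\nabla R(\w),
\]
where $\pmb F$ is the feature map, $\pmb y_1,\dots,\pmb y_n$ are the $n$ best taggings, and the probabilities $P_j$ are proportional to $\exp[\w^T\pmb F(\pmb x,\pmb y_j)]$. As in \cite{sapo}, this particular form enters only through the hypotheses below.

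\subsection{Convergence and its rate}

The standing assumptions are those of \cite{sapo}, with constants $c,q,\kappa>0$. For all $\w,\w'$,
\begin{gather}
f(\w')\ge f(\w)+(\w'-\w)^T\nabla f(\w)+\tfrac c2\|\w'-\w\|^2,\label{sc}\\
\|\nabla f(\w')-\nabla f(\w)\|\le q\|\w'-\w\|.\label{lip}
\end{gather}
For every sample $\z$ and every $\w$ reached in training,
\begin{equation}\label{bounded}
\|\s_{\z}(\w)\|\le\kappa .
\end{equation}
The learning rate satisfies
\begin{equation}\label{small}
\gamma c<1 .
\end{equation}

\begin{theorem}[Convergence and rate; Theorem 1 of \cite{sapo}]\label{main}
Assume \eqref{sc}--\eqref{small}, and let $\epsilon>0$ and $\beta\ge1$. Suppose that every $\w$ reached in training satisfies
\begin{equation}\label{bias}
[\nabla f(\w)-\s(\w)]^T(\w-\w^*)\le\tau,
\end{equation}
where $\tau<c\epsilon/(2q)$,\footnote{The source writes $\tau\le c\epsilon/(2q)$. At equality, $\gamma=0$ and the denominator in \eqref{time} vanishes, so no number of updates is defined. If $a_0=0$, read $\log 0=-\infty$.} and that
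\begin{equation}\label{rate}
\gamma=\frac{c\epsilon-2\tau q}{\beta q\kappa^2}.
\end{equation}
Let $a_0=\|\w_0-\w^*\|^2$. Then for every integer $t\ge0$ with
\begin{equation}\label{time}
t\ge\frac{\beta q\kappa^2\log(qa_0/\epsilon)}{c(c\epsilon-2\tau q)},
\end{equation}
we have
\[
\E[f(\w_t)-f(\w^*)]\le q\,\E\|\w_t-\w^*\|^2\le\epsilon .
\]
\end{theorem}

Appendix~\ref{proof} contains the complete argument. We note two by-products, neither of which is used there.

First, the theorem gives $a_t\le\epsilon/q$, where the original proof gives $2\epsilon/q$. If one does invoke \eqref{descent}, the conclusion therefore improves to $\epsilon/2$ with the same $\gamma$ and $t$.

Second, \eqref{small} can be omitted. The recursion \eqref{rec} below does not use it. If $c\gamma\ge1$ and $a_k>r$, its right side is negative, contradicting $a_{k+1}\ge0$. So for $c\gamma\ge1$ the other hypotheses force $a_k\le r$ at every step.

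\section{Related work}

The recursion for the squared distance is classical. It appears in Nedi\'c and Bertsekas~\cite{nb} and Nemirovski et al.~\cite{nem}. Treatments with a fixed learning rate include Niu et al.~\cite{hogwild}, whose parameter choices are closest to those of \cite{sapo}, Schmidt~\cite{schmidt}, Gower et al.~\cite{gower}, and the handbook of Garrigos and Gower~\cite{gg}. Biased updates are studied under other conditions on the bias in \cite{as,zoo}. The two gradient inequalities that we extract from \eqref{sc} and \eqref{lip} are known as the restricted secant inequality and the upper error bound \cite{ge}.

Using part of a decay term to dominate a perturbation outside a ball is standard in control theory; see Khalil~\cite[Section~9.2]{khalil} and, for discrete time, Jiang and Wang~\cite{jw}. Our two cases have the shape of the strong implication-form Lyapunov condition of Gr\"une and Kellett~\cite{gk}. Paul et al.~\cite{psm} apply this stability theory to biased stochastic recursions.

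In machine learning, the closest argument that we know is that of De Sa et al.~\cite{desa}. They also absorb the noise outside a target ball, and use a logarithmic supermartingale to bound the probability that the ball has not yet been visited. We put the threshold on the deterministic sequence $a_k$, which needs no martingale and controls the last iterate.

\section{Conclusions and future work}

The SAPO convergence theorem follows from comparing the mean squared distance with $\epsilon/q$. Here, as in \cite{sapo}, the bias bound \eqref{bias} is a hypothesis. It would be useful to find conditions on the data that guarantee it for small $n$.

\begin{thebibliography}{99}
\bibitem{sapo} X. Sun, S. Ma, Y. Zhang, X. Ren, Towards easier and faster sequence labeling for natural language processing: A search-based probabilistic online learning framework (SAPO), arXiv:1503.08381.
\bibitem{bcn} L. Bottou, F. E. Curtis, J. Nocedal, Optimization methods for large-scale machine learning, SIAM Review 60 (2018).
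\bibitem{as} A. Ajalloeian, S. U. Stich, On the convergence of SGD with biased gradients, arXiv:2008.00051.
\bibitem{nb} A. Nedi\'c, D. Bertsekas, Convergence rate of incremental subgradient algorithms, in: Stochastic Optimization: Algorithms and Applications, Kluwer, 2001.
\bibitem{nem} A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM Journal on Optimization 19 (2009).
\bibitem{hogwild} F. Niu, B. Recht, C. R\'e, S. J. Wright, Hogwild!: A lock-free approach to parallelizing stochastic gradient descent, arXiv:1106.5730.
\bibitem{schmidt} M. Schmidt, Convergence rate of stochastic gradient with constant step size, notes, University of British Columbia, 2014.
\bibitem{gower} R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richt\'arik, SGD: General analysis and improved rates, arXiv:1901.09401.
\bibitem{gg} G. Garrigos, R. M. Gower, Handbook of convergence theorems for (stochastic) gradient methods, arXiv:2301.11235.
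\bibitem{khalil} H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.
\bibitem{jw} Z.-P. Jiang, Y. Wang, Input-to-state stability for discrete-time nonlinear systems, Automatica 37 (2001).
\bibitem{gk} L. Gr\"une, C. M. Kellett, ISS-Lyapunov functions for discontinuous discrete-time systems, IEEE Transactions on Automatic Control 59 (2014).
\bibitem{zoo} Y. Demidovich, G. Malinovsky, I. Sokolov, P. Richt\'arik, A guide through the zoo of biased SGD, arXiv:2305.16296.
\bibitem{ge} C. Guille-Escuret, A. Ibrahim, B. Goujaud, I. Mitliagkas, Gradient descent is optimal under lower restricted secant inequality and upper error bound, arXiv:2203.00342.
\bibitem{psm} A. K. Paul, K. Shenoy, A. D. Mahindrakar, Stochastic recursive inclusions under biased perturbations: An input-to-state stability perspective, arXiv:2601.11462.
\bibitem{desa} C. De Sa, C. Zhang, K. Olukotun, C. R\'e, Taming the wild: A unified analysis of Hogwild!-style algorithms, arXiv:1506.06438.
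\end{thebibliography}

\appendix
\section{Appendix: Proof}\label{proof}

Recall that $a_k=\E\|\w_k-\w^*\|^2$ and $r=\epsilon/q$. In this notation \eqref{rate} reads $\beta\gamma\kappa^2=cr-2\tau>0$, so $2\tau+\gamma\kappa^2\le cr$. Likewise \eqref{time} reads $e^{-c\gamma t}a_0\le r$.

\subsection{Recursion Formula}

Adding \eqref{sc} for the pairs $(\w,\w^*)$ and $(\w^*,\w)$ gives $(\w-\w^*)^T\nabla f(\w)\ge c\|\w-\w^*\|^2$. With \eqref{bias}, this yields $\E[(\w_k-\w^*)^T\s(\w_k)]\ge ca_k-\tau$. Now expand the square using \eqref{update}, \eqref{bounded} and the independence of $\z_k$ from $\w_k$:
\begin{equation}\label{rec}
a_{k+1}\le a_k-2\gamma(ca_k-\tau)+\gamma^2\kappa^2\le(1-c\gamma)\,a_k+c\gamma\,(r-a_k).
\end{equation}

\subsection{Bounds}

If $a_k\ge r$, the last term of \eqref{rec} is nonpositive, so $a_{k+1}\le(1-c\gamma)a_k\le e^{-c\gamma}a_k$. If $a_k\le r$, then $a_{k+1}\le a_k+(r-a_k)=r$, because $0<c\gamma<1$. By induction,
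\[
a_t\le\max\{r,\ e^{-c\gamma t}a_0\}=r .
\]
Finally, \eqref{sc}, the Cauchy--Schwarz inequality, and \eqref{lip} with $\nabla f(\w^*)=0$ give
\[
\E[f(\w_t)-f(\w^*)]\le\E[(\w_t-\w^*)^T\nabla f(\w_t)]\le q\,a_t\le\epsilon .
\]
This proves Theorem~\ref{main}. \qed

\end{document}
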